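# Plug-in Performative Optimization without a Parametric Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed predictor changes the data on which it is evaluated. Guarantees for finding the best predictor under this feedback typically require a convex risk, a correct parametric model of the response, or a sample size exponential in the dimension $d$. We identify an infinite-dimensional class of problems for which none of these is needed. It includes individuals who behave arbitrarily after seeing a few noisy predictions, and strategic agents with noisy features and arbitrarily distributed quadratic costs. On this class, a plug-in method with one round of exploration reaches the *global* performative optimum to accuracy $\epsilon$ from $d\,\epsilon^{-2}\exp(O(\log^{2/3}(1/\epsilon)))$ samples. The guarantee degrades gradually under misspecification. We prove that the subpolynomial factor is necessary, even for adaptive algorithms, and that no algorithm confined to the feasible set has polynomial sample complexity. We also obtain polynomial guarantees for arbitrary mixtures of logit responders.

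## 1 Introduction

People react to the models that evaluate them. A new credit score changes how applicants manage their accounts, and a new ranking rule changes what sellers write in their listings.

*Performative prediction* [1] describes such reactions by a distribution map: deploying parameters $\theta$ produces data from $\mathcal D(\theta)$. The learner wants to minimize the performative risk over a feasible set $\Theta\subseteq\mathbb R^d$:
$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)],\qquad \theta_{\rm PO}\in\arg\min_{\theta\in\Theta}\mathrm{PR}(\theta).$$
The map is unknown and can be sampled only by deploying models.

One approach treats the risk as a black box. Bandit methods find the global optimum, but in the worst case need exponentially many samples in $d$ [2]. Derivative-free methods need polynomially many, but without convexity they find only stationary points [3, 4].

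The other approach specifies how the population responds. Lin and Zrnic [5] fit a map from a parametric family, called a distribution atlas, and optimize against the fit. Their excess risk is $\tilde O(n^{-1/2})$ plus a misspecification error that more data cannot remove. This error is hard to avoid in a heterogeneous population, where the number of behavioral types is itself unknown.

This leaves a basic question: *can a learner reach the performative optimum at nearly the parametric rate without a parametric description of the response?*

### 1.1 Our contribution

We answer yes for a nonparametric class governed by one number, the *attention* $\kappa$. Two examples show its scope.

- Each individual looks up $m$ predictions of a linear model at unit-norm points, with Gaussian noise of variance $\sigma^2$, and then does anything at all. The points may be chosen adaptively and are hidden from the learner. Here $\kappa=m/\sigma^2$.
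- Each individual knows a linear classifier exactly and best responds under a private quadratic cost of curvature at least $1/\beta$. Features are measured with Gaussian noise of variance $\sigma^2$. The joint law of costs, initial features and labels is arbitrary, and the loss may be the 0–1 loss. Here $\kappa=\beta^2/\sigma^2$.

In neither example does $\kappa$ depend on $d$.

Our method deploys Gaussian models at several variances. It reweights the data to estimate the risk of every candidate under several amounts of added noise, extrapolates to zero noise, and minimizes the result.

**Theorem 1 (Informal).** *Let $\Theta$ lie in a ball of radius $R$, let $\rho=\kappa R^2\ge1$, and let the loss class have complexity $O(d)$. If the problem is within $\eta$ of one with attention $\kappa$, then for $n/d$ large in terms of $\rho$,*
$$\mathbb E\,\mathrm{PR}(\hat\theta_{\rm PO})-\mathrm{PR}(\theta_{\rm PO})\le\Big(\eta+\sqrt{d/n}\Big)\exp\Big(C\rho^{1/3}\log^{2/3}(n/d)\Big).$$
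*For $\eta=0$, small $\epsilon$ and $d\ge C\log(1/\epsilon)$, every algorithm needs at least $c\epsilon^{-2}\big(d+\exp(c\rho^{1/3}\log^{2/3}(1/\epsilon))\big)$ samples to guarantee excess risk $\epsilon$.*

In both examples $\eta=0$, so the excess risk is $(d/n)^{1/2-o(1)}$, with no error floor. The main step is to show that the smoothed risk is holomorphic in the noise variance, with a bound independent of the dimension and of individual behavior.

The exploratory models lie outside $\Theta$. We prove that this is essential: algorithms that stay inside need $d^{\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))}$ samples.

A variant of the method handles mixed logit responses, non-Gaussian noise and smooth nonlinear predictors with $d\cdot\mathrm{poly}(1/\epsilon)$ samples.

### 1.2 Related work

**Performative prediction.** Fast convergence to the optimum is known under convexity or parametric shifts [6, 7]. The plug-in protocol [5] has been extended to statistical inference [8], and gradient methods to broader distribution families [9]. Both still use a parametric family. Recent methods without a response model reach $\epsilon$-stationary points with $O(d^2\epsilon^{-6})$ [3] or $O(d^3\epsilon^{-6})$ [4] samples. They allow more general smooth risks than we do, but give local guarantees.

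The closest model-free global guarantee is that of Kim and Perdomo [10], who randomize predictions and reweight. There, only outcomes respond, and the learner sees the prediction that caused each response. We allow features to move and the relevant predictions to be hidden.

**Strategic classification and imperfect information.** Dong et al. [11] handle unknown costs when the resulting objective is convex. Our examples draw on noisy response [12], agents who learn a classifier from its outputs [13], heterogeneous agents with noisy covariates [14], Gaussian attention allocation [15], and mixed logit [16]. Our contribution is to optimize globally over such populations without estimating their distribution of types.

**Reweighting and extrapolation.** Clipped importance weighting is standard in policy learning [17]. Adding noise and extrapolating it away is the idea of SIMEX [18], and polynomial extrapolation has been used to handle unknown network interference [19]. We use Chebyshev extrapolation in the spirit of [20], and a complex version of the method of mixtures [21].

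Analytic continuation has also been used to recover a single ridge function under very small noise [22], and it produces the exponents $1/3$ and $2/3$ in noisy population recovery [23, 24]. The new ingredients here are the dimension-free continuation bound, the resulting global guarantee, and the matching hard instances.

## 2 Extrapolated plug-in protocol

We distinguish the deployed model $w$ from the evaluated model $\theta$ through the decoupled risk
$$\mathrm{DPR}(w,\theta)=\mathbb E_{z\sim\mathcal D(w)}[\ell(z;\theta)].$$
Throughout, $c,C,C'>0$ denote universal constants whose values may change.

**Assumption 1.**

(a) Every $\theta\in\Theta$ has $\|\theta\|\le R$. Any $w\in\mathbb R^d$ may be deployed during exploration.

(b) The loss takes values in $[0,1]$. For some $p\ge d$, every finitely supported distribution $Q$ and every $s\in(0,1]$, the class $\{\ell(\cdot;\theta)\}_{\theta\in\Theta}$ has an $s$-cover in $L^2(Q)$ of size at most $(e/s)^p$.

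Condition (b) is the usual one from supervised learning. It holds with $p=O(d)$ for the 0–1 loss of linear classifiers, and with $p=O(d\log(2+KR))$ for losses that are $K$-Lipschitz in $\theta$. We assume the usual measurability conditions and that the minimizers below exist.

Define the smoothed risk
$$\mathrm{PR}_t(\theta)=\mathbb E_{g\sim\mathcal N(0,I)}\big[\mathrm{DPR}(\theta+\sqrt t\,g,\theta)\big],$$
so that $\mathrm{PR}_0=\mathrm{PR}$. Deployments from $\mathcal N(0,tI)$ let us estimate $\mathrm{PR}_t(\theta)$ for all $\theta$ at once. The importance weights have second moment at most $e^{R^2/t}$, whatever the dimension.

To remove the smoothing bias we use an *extrapolation rule*: variances $t_1,\dots,t_k>0$ and real coefficients $c_1,\dots,c_k$ chosen so that $\sum_jc_j\mathrm{PR}_{t_j}\approx\mathrm{PR}_0$. Write
$$S=\sum_j|c_j|,\qquad V=\exp\big(R^2/\min_jt_j\big),\qquad M=\sqrt{Vn/p}.$$

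> **Algorithm 1: Extrapolated plug-in optimization**
>
> **Input:** rule $(t_j,c_j)_{j\le k}$, loss $\ell$, sample size $n\ge p$.
>
> 1. Independently for $i\in[n]$, set $J_i=j$ with probability $|c_j|/S$, deploy $w_i\sim\mathcal N(0,t_{J_i}I)$, and observe $z_i\sim\mathcal D(w_i)$.
> 2. Fit the signed map $\widehat{\mathcal D}(\theta)=\frac1n\sum_iW_i(\theta)\delta_{z_i}$, where
> $$W_i(\theta)=S\,\mathrm{sign}(c_{J_i})\min\Big\{M,\ \exp\Big(\frac{\theta^\top w_i-\|\theta\|^2/2}{t_{J_i}}\Big)\Big\}.$$
> 3. Return $\hat\theta_{\rm PO}\in\arg\min_{\theta\in\Theta}\frac1n\sum_iW_i(\theta)\ell(z_i;\theta)$.

The three steps follow the template of [5], with an explicit reweighting in place of a parametric fit.

**Example 1 (Oscillating coin).** Let $\ell(z;\theta)=z$ and $\mathcal D(w)=\mathrm{Bern}(\frac12+\frac14\cos(u^\top w))$ for an unknown unit vector $u$. Then $\mathrm{PR}_t(\theta)=\frac12+\frac14e^{-t/2}\cos(u^\top\theta)$. A single variance must be $O(\epsilon)$ to give bias $\epsilon$, which makes $V$ exponential in $1/\epsilon$. The rule $2\mathrm{PR}_t-\mathrm{PR}_{2t}$ has bias $O(t^2)$ and permits a larger $t$. Longer rules decrease $V$ further but increase $S$. Our analysis balances these two costs.

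## 3 Excess risk

The error of a rule is
$$\texttt{ExtrapErr}=\sup_{\theta\in\Theta}\Big|\sum_jc_j\mathrm{PR}_{t_j}(\theta)-\mathrm{PR}(\theta)\Big|.$$
Our first bound holds for every distribution map. All proofs are in Appendix A.

**Theorem 2.** *Under Assumption 1, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{PR}(\hat\theta_{\rm PO})-\mathrm{PR}(\theta_{\rm PO})\le2\,\texttt{ExtrapErr}+CS\sqrt{\frac{Vp}{n}}\,\log\frac{en}{p}.$$

It remains to find accurate rules for which $S$ and $V$ are small.

### 3.1 Bounded attention

**Definition 1 (Attention).** A function $G:\mathbb R^d\to[0,1]$ belongs to $\mathcal G_\kappa$ if $G(w)$ is the expected output of a procedure of the following form.

1. Draw a seed $\omega$ whose law does not depend on $w$. The seed fixes a finite number $m$ of queries.
2. For $i=1,\dots,m$, choose $x_i\in\mathbb R^d$ as a function of $(\omega,o_1,\dots,o_{i-1})$ and observe $o_i=w^\top x_i+\xi_i$, with fresh noise $\xi_i\sim\mathcal N(0,1)$. On every run, $\sum_i\|x_i\|^2\le\kappa$.
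3. Output an arbitrary measurable function $h(\omega,o_1,\dots,o_m)\in[0,1]$.

The class is infinite-dimensional and closed under mixtures. Different seeds may query different directions, so $G$ need not depend on a low-dimensional projection of $w$.

**Definition 2 (Misspecification).** A problem has *attention $\kappa$ up to error $\eta$* if, for each $\theta\in\Theta$, some $G\in\mathcal G_\kappa$ satisfies $\sup_w|\mathrm{DPR}(w,\theta)-G(w)|\le\eta$. When $\eta=0$ we say that it has attention $\kappa$.

The procedure may depend on $\theta$, and it only has to reproduce the expected loss. This is why the definition also covers agents who know $w$ exactly.

The next lemma is our main tool.

**Lemma 1.** *Let $G\in\mathcal G_\kappa$, $\theta\in\mathbb R^d$, and $H(t)=\mathbb E\,G(\theta+\sqrt t\,g)$. Then $H$ extends holomorphically to the half-plane $\mathrm{Re}(1+2\kappa t)>0$, where*
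$$|H(t)|\le\sqrt2\,\exp\Big(\frac{|1+2\kappa t|^2}{4\,\mathrm{Re}(1+2\kappa t)}\Big).$$

Thus a $d$-dimensional problem reduces to extrapolating a function of one variable.

### 3.2 A nearly parametric rate

Put $\rho=\kappa R^2$. Increasing $\kappa$ if necessary, assume $\rho\ge1$. For a target accuracy $\epsilon$, write
$$L=\log(1/\epsilon),\qquad\Psi=\max\big\{\rho^{1/3}L^{2/3},\ \rho^{1/2}L^{1/2}\big\}.$$

Let $\chi_j=\cos\frac{(2j-1)\pi}{2k}$, $j\in[k]$, be the Chebyshev nodes, and let $\phi_j$ be their Lagrange basis polynomials. Set
$$\delta=\frac\rho\Psi,\qquad\gamma=\frac1{2+\log\rho},\qquad k=\lceil20(1+\delta)L\rceil,$$
$$s(\chi)=\Big(3(1+\delta)\frac{2-\chi}{2+\chi}\Big)^{1-\gamma},\qquad\chi_*=\frac{4+6\delta}{4+3\delta}.$$
Our rule is
$$t_j=\frac{s(\chi_j)-1}{2\kappa},\qquad c_j=\phi_j(\chi_*)\exp\Big(-\frac{s(\chi_j)-1}{4\gamma^2}\Big).\tag{1}$$

**Lemma 2.** *Suppose $L\ge1+\log^2\rho$. Rule (1) has $S\le e^{C\Psi}$ and $R^2/(4e\Psi)\le t_j\le9R^2$. For every $H$ as in Lemma 1,*
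$$\Big|\sum_jc_jH(t_j)-H(0)\Big|\le\epsilon/4.$$

**Theorem 3.** *Suppose that Assumption 1 holds, the problem has attention $\kappa$ up to error $\eta$, and $L\ge1+\log^2\rho$. Algorithm 1 with rule (1) satisfies*
$$\mathbb E\,\mathrm{PR}(\hat\theta_{\rm PO})-\mathrm{PR}(\theta_{\rm PO})\le\frac\epsilon2+e^{C\Psi}\Big(\eta+\sqrt{\frac pn}\,\log\frac{en}p\Big).$$
*In particular, if $\eta=0$, the expected excess risk is at most $\epsilon$ whenever*
$$n\ge p\,\epsilon^{-2}e^{C'\Psi}.$$

Taking $\epsilon=\sqrt{p/n}$ gives the upper bound in Theorem 1 once $n\ge pe^{2\rho}$. The algorithm does not need to know $\eta$.

*Remark 1.* For a coarser target, apply the theorem with $L=1+\log^2\rho$. Then $p\exp(O(\sqrt\rho\log(e\rho)))$ samples suffice.

*Remark 2.* The exploratory models have norm of order $\sqrt{t_jd}$, but their predictions are moderate. At any fixed unit vector $x$, the score $w_i^\top x$ has standard deviation at most $3R$. Models in the ball of radius $R$ already produce scores as large as $R$.

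### 3.3 Analytic responses

A weaker condition still gives polynomial sample complexity. For an order-$r$ tensor, let $\|\cdot\|_*$ denote the nuclear norm: the infimum of $\sum_i\|v_{i1}\|\cdots\|v_{ir}\|$ over its representations as $\sum_iv_{i1}\otimes\cdots\otimes v_{ir}$.

**Definition 3 (Analyticity).** For $\lambda>0$ and $B\ge1$, the class $\mathcal A_{\lambda,B}$ consists of the smooth functions $G$ with $\|\nabla^rG(w)\|_*\le B\lambda^rr!$ for all $w$ and all $r\ge1$.

**Theorem 4.** *Suppose that Assumption 1 holds and $\mathrm{DPR}(\cdot,\theta)\in\mathcal A_{\lambda,B}$ for all $\theta\in\Theta$. Let $\Lambda=\lambda R$ and $\epsilon\le1/2$. With an explicit rule, Algorithm 1 has expected excess risk at most $\epsilon$ using*
$$n=\tilde O\Big(p\,\epsilon^{-2}(B/\epsilon)^{C(\Lambda^{2/3}+\Lambda^2)}\Big)$$
*samples.*

## 4 Applications

We verify these conditions for three families of populations. In each, the distribution of individual types is arbitrary and unknown.

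### 4.1 Arbitrary behavior from noisy predictions

**Response model.** The predictor is $f_w(x)=w^\top x$, where $x$ may be any fixed feature embedding with $\|x\|\le1$. Each individual sees at most $m$ predictions, at adaptively chosen points, with independent $\mathcal N(0,\sigma^2)$ noise. The points might be their own features, those of acquaintances, or changes they are considering. Their record $z$ is any randomized function of their type and of what they saw.

**Claim 1.** *For every loss in $[0,1]$, this problem has attention $m/\sigma^2$. If an $\eta$-fraction of the population is exempt from all these restrictions, it has attention $m/\sigma^2$ up to error $\eta$.*

No rationality or cost structure is assumed. A platform can enforce this model if noisy, rate-limited scores are an individual's only source of information about the predictor.

### 4.2 Strategic classification with heterogeneous costs

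**Response model.** An individual has type $(x_0,y,\mathcal M)$ and presents features
$$x=x_0+\mathcal Mw+\sigma\xi,\qquad\xi\sim\mathcal N(0,I_d),\tag{2}$$
where $\xi$ is independent of the type. For positive definite $\mathcal M$, the point $x_0+\mathcal Mw$ is the best response under utility $w^\top x$ and cost $\frac12(x-x_0)^\top\mathcal M^{-1}(x-x_0)$. The location families of [5, 6] use one matrix for everyone. Here $\mathcal M$ is random and may depend arbitrarily on $x_0$ and $y$.

**Claim 2.** *Suppose $\ell((x,y);\theta)\in[0,1]$ depends on $x$ only through $\theta^\top x$. If $\|\mathcal M\|_{\rm op}\le\beta$ almost surely, model (2) has attention $\beta^2/\sigma^2$. The noisy-response variant $x=x_0+\mathcal M(w+\sigma\xi)$ has attention $1/\sigma^2$, with no bound on $\mathcal M$.*

For fixed $\beta R/\sigma$, Theorem 3 therefore finds a linear classifier within $\epsilon$ of the best performative 0–1 risk from $d\,\epsilon^{-2-o(1)}$ samples. Agnostic classification without performativity has sample complexity $\Theta(d/\epsilon^2)$.

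### 4.3 Mixed logit responses and nonlinear predictors

**Response model.** The record $z$ is a randomized function of the individual's type and $m$ successive outcomes. Given the type and the earlier outcomes, each outcome has one of two forms.

(a) It is a *logit choice* of an option $a$, with density proportional to $\exp(w^\top x(a))$ relative to an arbitrary probability measure on options, where $\|x(a)\|\le\lambda/2$. That measure encodes the menu and its costs.

(b) It is a *noisy prediction* $f_w(x)+\xi$, where $\xi$ has a smooth density $q$. For all $w$ and $r\ge1$, we require $\|\nabla_w^rf_w(x)\|_*\le\alpha_1^rr!$ and $\int|q^{(r)}|\le\alpha_2^rr!$, with $\alpha_1(1+\alpha_2)\le\lambda$.

**Claim 3.** *For every loss in $[0,1]$ and every $\theta$, we have $\mathrm{DPR}(\cdot,\theta)\in\mathcal A_{2\lambda,2^m}$.*

Case (a) with $m=1$ is nonparametric mixed logit. The bound does not depend on the number of types or options.

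By Cauchy's estimates, case (b) covers Gaussian, logistic, Gumbel and Cauchy noise. It also covers networks $f_w(x)=\sum_la_l\tanh(w_l^\top x)$ with fixed outer weights, $\sum_l|a_l|\le1$ and $\|x\|\le1$. For these, $\alpha_1=4/\pi$, since $|\tanh|\le1$ on the strip $|\mathrm{Im}|\le\pi/4$.

## 5 Lower bounds

Let $\Theta$ be the ball of radius $R$, let $z\in\{0,1\}$, and let $\ell(z;\theta)=z$. An algorithm may be randomized, observes one sample per deployment, and outputs a point of $\Theta$. Let $\epsilon$ be smaller than a universal constant.

**Theorem 5.** *Let $\rho\ge1$ and $d\ge C(\rho+L)$. Suppose an algorithm uses $n$ samples and has expected excess risk at most $\epsilon$ on every problem with attention $\kappa$.*

*(a) Even with adaptive deployments anywhere in $\mathbb R^d$, it needs $n\ge c\,\epsilon^{-2}(d+e^{c\Psi})$.*

*(b) If its deployments are nonadaptive, it needs $n\ge c\,d\,\epsilon^{-2}e^{c\Psi}$.*

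*(c) If $d\ge L^4$ and all its deployments have norm at most $Rd^{1/4}$, it needs $n\ge d^{cL/\log L}$, even with adaptivity.*

*These bounds hold even when each individual makes a single query.*

Where Theorems 3 and 5 both apply, the minimax sample complexity $n^*$ over all adaptive algorithms satisfies
$$\log(\epsilon^2n^*)=\Theta(\log d+\Psi).$$
Among one-round protocols, Algorithm 1 is optimal up to the constant in $e^{C\Psi}$. Part (c) rules out $\mathrm{poly}(d,1/\epsilon)$ sample complexity for every bandit or derivative-free method that stays in or near $\Theta$.

The larger exponent in Theorem 4 is also unavoidable.

**Corollary 1.** *Let $\Lambda=\lambda R$, $\Lambda^2L\ge100$ and $d\ge C(1+\Lambda^2)L$. Guaranteeing expected excess risk $\epsilon$ whenever $\mathrm{DPR}(\cdot,\theta)\in\mathcal A_{\lambda,1}$ requires*
$$n\ge c\,\epsilon^{-2-c(\Lambda^{2/3}+\Lambda)}.$$

For $\Lambda\le1$, the optimal exponent of $1/\epsilon$ on this class is thus $2+\Theta(\Lambda^{2/3})$.

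## 6 Discussion

Much of the statistical benefit of a parametric response model is available without one. In our class, the learner needs a bound on one scalar and the freedom to experiment widely. The cost of knowing nothing else about the population is subpolynomial in the accuracy.

The results have several limitations. They concern sample complexity: Step 3 is a nonconvex problem, and we give no efficient algorithm for it. We have not optimized constants, and $e^{C\Psi}$ can be large at practical sample sizes. Noise or smoothness is also needed, so exact best responses to a hard threshold are not covered.

Three quantitative questions remain. Adaptivity might replace the product $de^{C\Psi}$ by a sum. The factor $\log(e\rho)$ in Remark 1 might be removable. For large $\Lambda$, the exponent for analytic responses lies between order $\Lambda$ and order $\Lambda^2$.

## Appendix A: Proofs

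### A.1 Notation and standard facts

We write $T_m$ and $U_m$ for the Chebyshev polynomials of the first and second kind.

**Fact 1** ([25, Corollary 5.1]). Let $\mathcal F$ be a pointwise measurable class with $|f|\le U$ and $\mathbb Ef^2\le\sigma^2\le U^2$. Suppose $v\ge1$ and, for every finitely supported $Q$ and $s\in(0,1]$, the class has an $sU$-cover in $L^2(Q)$ of size at most $(e/s)^v$. Then, for i.i.d. $X_i$,
$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_if(X_i)-\mathbb Ef\Big|\le C\Big(\sigma\sqrt{\frac{v\log(eU/\sigma)}n}+\frac{vU\log(eU/\sigma)}n\Big).$$

**Fact 2** ([26, Theorem 8.1]). Suppose $f$ is holomorphic and $|f|\le K$ in the open ellipse with foci $\pm1$ and semi-major axis $\cosh a$. Then $f=\sum_mf_mT_m$ there, with $|f_m|\le2Ke^{-am}$.

Discrete orthogonality gives $\phi_j(\chi)=\frac1k\big(1+2\sum_{m=1}^{k-1}T_m(\chi_j)T_m(\chi)\big)$. For $\chi=\cosh b$ with $b\ge0$, we have $T_m(\chi)\le e^{mb}$ and $b^2\le2(\chi-1)$. Hence
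$$\sum_j|\phi_j(\chi)|\le2k\exp\big(k\sqrt{2(\chi-1)}\big),\qquad\chi\ge1.\tag{3}$$

### A.2 Proof of Theorem 2

The function $r_{j,\theta}(w)=\exp((\theta^\top w-\|\theta\|^2/2)/t_j)$ is the density of $\mathcal N(\theta,t_jI)$ relative to $\mathcal N(0,t_jI)$. Its second moment under the latter is $e^{\|\theta\|^2/t_j}\le V$.

Let $f_\theta=W_1(\theta)\ell(z_1;\theta)$, viewed as a function of $(J_1,w_1,z_1)$. Without clipping, its mean would be $\sum_jc_j\mathrm{PR}_{t_j}(\theta)$. Since $(r-M)_+\le r^2/(4M)$,
$$|\mathbb Ef_\theta-\mathrm{PR}(\theta)|\le\texttt{ExtrapErr}+\frac{SV}{4M}=\texttt{ExtrapErr}+\frac S4\sqrt{\frac{Vp}n}.$$
Also $|f_\theta|\le SM$ and $\mathbb Ef_\theta^2\le S^2V$.

The functions $(j,w)\mapsto\log r_{j,\theta}(w)$ lie in a vector space of dimension $d+1$. Their monotone transforms $\min\{M,r_{j,\theta}(w)\}$ therefore form a VC-subgraph class of index at most $d+3$. This class has $sM$-covers of size $(e/s)^{Cd}$ [27, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7]. Multiplying these covers by those of Assumption 1 gives $sSM$-covers of $\{f_\theta\}$ of size $(e/s)^{Cp}$.

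Apply Fact 1 with $U=SM$ and $\sigma=S\sqrt V$, so that $U/\sigma=\sqrt{n/p}$. The expected uniform deviation is at most $CS\sqrt{Vp/n}\log(en/p)$.

Finally, the excess risk of the empirical minimizer is at most twice the uniform distance between the empirical objective and $\mathrm{PR}$. ∎

### A.3 Proof of Lemma 1

Let $P_w$ be the law of the transcript $(\omega,o_1,\dots,o_m)$ when the model is $w$. Define the following functions of the transcript:
$$A=\sum_ix_ix_i^\top,\qquad b=\sum_i(o_i-\theta^\top x_i)x_i.$$
Then $\operatorname{tr}A\le\kappa$, and $b$ lies in the range of $A$. Each query is determined by the preceding history, so multiplying the conditional Gaussian densities gives
$$\frac{dP_{\theta+v}}{dP_\theta}=\exp\big(v^\top b-\tfrac12v^\top Av\big).$$

Let $a_l$ be the positive eigenvalues of $A$, and let $b_l$ be the corresponding coordinates of $b$. Integrating over $v\sim\mathcal N(0,tI)$ shows that, for $t\ge0$,
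$$H(t)=\mathbb E_{P_\theta}[hZ_t],\qquad\mathbb E_{P_\theta}Z_t=1,\qquad Z_t=\prod_l(1+ta_l)^{-1/2}\exp\Big(\frac{tb_l^2}{2(1+ta_l)}\Big).$$

Now let $t$ be complex, with $s=1+2\kappa t$ in the right half-plane. Put $\alpha_l=a_l/(2\kappa)$. Then $\sum_l\alpha_l\le1/2$ and
$$1+ta_l=(1-\alpha_l)+\alpha_ls.$$
These numbers have real part at least $1-\alpha_l>0$. So $Z_t$ is holomorphic, using principal square roots, and
$$\prod_l|1+ta_l|\ge\prod_l(1-\alpha_l)\ge\tfrac12.\tag{4}$$

We dominate $Z_t$ by its value at a real variance. The function $q(\zeta)=|\zeta|^2/\mathrm{Re}\,\zeta$ is convex on the right half-plane, and $\mathrm{Re}(1/\zeta)=1/q(\zeta)$. Take any $Q\ge q(s)$ and set $t'=Q/(2\kappa)$. By convexity,
$$q(1+ta_l)\le1-\alpha_l+\alpha_lq(s)\le1+t'a_l.$$
Consequently,
$$\mathrm{Re}\,\frac t{1+ta_l}=\frac1{a_l}\Big(1-\frac1{q(1+ta_l)}\Big)\le\frac{t'}{1+t'a_l}.$$
Together with (4), this gives
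$$|Z_t|\le\sqrt2\prod_l(1+t'a_l)^{1/2}\,Z_{t'}\le\sqrt2\,e^{Q/4}Z_{t'}.$$

On a compact subset of the half-plane, one value of $Q$ works for all $t$, and $Z_{t'}$ has mean one. Thus $\mathbb E_{P_\theta}[hZ_t]$ is holomorphic, by dominated convergence and Morera's theorem. Taking $Q=q(s)$ gives the stated bound. ∎

### A.4 Proof of Lemma 2

We have $\gamma\le1/2$ and $\delta\le\sqrt\rho$. The assumption on $L$ gives $1+\delta\le2e^L$ and $1/(4\gamma^2)\le2L$.

**A bounded holomorphic function.** The map $\chi\mapsto(2-\chi)/(2+\chi)$ sends the disc $|\chi|<2$ to the right half-plane. On this disc, $s=s(\chi)$ therefore satisfies $|\arg s|\le(1-\gamma)\pi/2$. Hence $\cos(\arg s)\ge\gamma$ and $|s|^2/\mathrm{Re}\,s\le\mathrm{Re}\,s/\gamma^2$. By Lemma 1,
$$f(\chi)=H\Big(\frac{s(\chi)-1}{2\kappa}\Big)\exp\Big(-\frac{s(\chi)-1}{4\gamma^2}\Big)$$
is holomorphic on the disc and bounded by $\sqrt2e^{1/(4\gamma^2)}\le K:=2e^{2L}$.

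Since $s(\chi_*)=1$, we have $f(\chi_*)=H(0)$. Moreover, $\sum_jc_jH(t_j)=\sum_j\phi_j(\chi_*)f(\chi_j)$ is the value at $\chi_*$ of the polynomial interpolating $f$ at the nodes.

**Accuracy.** Define $a>b>0$ by $\cosh a=2$ and $\cosh b=\chi_*$. The disc contains the ellipse of Fact 2. By the mean value theorem,
$$a-b\ge\frac{2-\chi_*}{\sqrt3}=\frac4{\sqrt3(4+3\delta)}\ge\frac1{2(1+\delta)}.$$
Interpolation reproduces $T_m$ for $m<k$. For $m\ge k$, the polynomial $T_m$ agrees on the nodes with $0$ or with $\pm T_{m'}$ for some $m'<k$, so its interpolation error at $\chi_*$ is at most $2e^{bm}$. The total error is therefore at most
$$4K\sum_{m\ge k}e^{-(a-b)m}\le16K(1+\delta)e^{-k/(2(1+\delta))}\le64e^{-7L}\le\epsilon/4.$$

**Coefficients.** We have $s(\chi_j)\ge1$ and $\chi_*-1\le\min\{\delta,1\}$. By (3),
$$S\le2k\exp\big(k\sqrt{2\min\{\delta,1\}}\big).$$
If $\rho\le L$, then $\delta\le1$ and $L\sqrt\delta=\Psi$. If $\rho\ge L$, then $\delta\ge1$ and $L\delta=\Psi$. In both cases the exponent is $O(\Psi)$. Since $1\le L\le\Psi^2$, we also have $k=O(\Psi^2)$. Thus $S\le e^{C\Psi}$.

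**Variances.** For $\chi\in[-1,1]$, we have $(1+\delta)^{1-\gamma}\le s(\chi)\le9(1+\delta)\le18\rho$. This gives $t_j\le9R^2$. Since $\gamma\log(1+\delta)\le1$,
$$(1+\delta)^{1-\gamma}-1\ge(1-\gamma)\delta(1+\delta)^{-\gamma}\ge\frac\delta{2e}.$$
Hence $t_j\ge\delta/(4e\kappa)=R^2/(4e\Psi)$. ∎

### A.5 Proof of Theorem 3

For each $\theta$, apply Lemma 2 to the function $G$ from Definition 2. Replacing $G$ by $\mathrm{DPR}(\cdot,\theta)$ changes every smoothed value by at most $\eta$. Therefore
$$\texttt{ExtrapErr}\le\epsilon/4+(S+1)\eta.$$
Lemma 2 also gives $S\le e^{C\Psi}$ and $V\le e^{4e\Psi}$. Theorem 2 now yields the first statement.

If $n\ge p\epsilon^{-2}e^{C'\Psi}$, then
$$\sqrt{p/n}\,\log(en/p)\le\epsilon\,e^{-C'\Psi/2}(1+2L+C'\Psi).$$
Since $1\le L\le\Psi^2$, a sufficiently large $C'$ makes the statistical term at most $\epsilon/2$. ∎

### A.6 Proof of Theorem 4

Set
$$k=\lceil\log_2(4B/\epsilon)\rceil,\qquad\bar t=\frac1{2\lambda^2k},\qquad\delta=\min\{1,\Lambda^{4/3}\}.$$
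Use the rule $t_j=\bar t(1+\delta-\chi_j)/3$ and $c_j=\phi_j(1+\delta)$. This is polynomial extrapolation to $t=0$ from $k$ nodes in $[\bar t\delta/3,\bar t]$.

Fix $\theta$, and let $G=\mathrm{DPR}(\cdot,\theta)$ and $H(t)=\mathrm{PR}_t(\theta)$. The heat equation gives $H^{(k)}(t)=2^{-k}\mathbb E\,\Delta^kG(\theta+\sqrt t\,g)$. The iterated Laplacian contracts the indices of $\nabla^{2k}G$ in pairs. Applying Cauchy–Schwarz to each rank-one term shows that
$$|\Delta^kG|\le\|\nabla^{2k}G\|_*\le B\lambda^{2k}(2k)!.$$
The Lagrange remainder formula then gives
$$\texttt{ExtrapErr}\le\frac{\bar t^k}{k!}\,2^{-k}B\lambda^{2k}(2k)!\le B(\lambda^2\bar tk)^k=B2^{-k}\le\epsilon/4.$$

By (3), $S\le2ke^{k\sqrt{2\delta}}$. Also $\log V\le6\Lambda^2k/\delta$. Hence
$$S^2V\le4k^2\exp\big(Ck(\Lambda^{2/3}+\Lambda^2)\big).$$
Since $k=O(\log(B/\epsilon))$, Theorem 2 completes the proof. ∎

### A.7 Proofs of Claims 1 and 2

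For Claim 1, let the seed contain the individual's type and private randomness. A prediction at $x$ with noise variance $\sigma^2$ is $\sigma$ times the answer to the query $x/\sigma$. The squared query norms sum to at most $m/\sigma^2$. Output $\ell(z;\theta)$. Changing an $\eta$-fraction of the population changes the expected loss by at most $\eta$.

For Claim 2, let the seed be $(x_0,y,\mathcal M)$. In model (2), make the single query $\mathcal M^\top\theta/(\sigma\|\theta\|)$, whose norm is at most $\beta/\sigma$. Given the seed, $\theta^\top x_0+\sigma\|\theta\|o_1$ has the same law as $\theta^\top x$. The loss can therefore be simulated from the answer.

In the noisy-response variant, query $\mathcal M^\top\theta/(\sigma\|\mathcal M^\top\theta\|)$ and use $\theta^\top x_0+\sigma\|\mathcal M^\top\theta\|o_1$. In either model, if the denominator is zero, the score does not depend on $w$ and no query is needed. ∎

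### A.8 Proof of Claim 3

We first show that the conditional density $\pi_w$ of each outcome satisfies
$$\int\|\nabla^r\pi_w\|_*\le\lambda^rr!\qquad(r\ge0).\tag{5}$$

**Logit choices.** Let $a_2,a_3,\dots$ be independent draws from $\pi_w$, and put $v_i=x(a_1)+\dots+x(a_i)-i\,x(a_{i+1})$. Then
$$\nabla^r\pi_w(a_1)=\pi_w(a_1)\,\mathbb E[v_1\otimes\cdots\otimes v_r].$$
This follows by induction. Differentiating $\prod_{l\le i}\pi_w(a_l)$ multiplies it by $\sum_{l\le i}x(a_l)-i\,\mathbb E_{\pi_w}x$, which is the mean of $v_i$ over $a_{i+1}$. Since $\|v_i\|\le i\lambda$, we obtain (5).

**Noisy predictions.** Apply Faà di Bruno's formula to $\pi_w(o)=q(o-f_w(x))$. Summing over set partitions $\mathcal P$ of $[r]$, for $r\ge1$,
$$\int\|\nabla^r\pi_w\|_*\le\alpha_1^r\sum_{\mathcal P}\alpha_2^{|\mathcal P|}|\mathcal P|!\prod_{I\in\mathcal P}|I|!=\alpha_1^rr!\sum_{l=1}^r\binom{r-1}{l-1}\alpha_2^l\le\lambda^rr!.$$

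**Composition.** Given the type, the transcript density $\Pi_w$ is a product of $m$ conditional densities. Apply the product rule and integrate from the last outcome to the first. By (5),
$$\int\|\nabla^r\Pi_w\|_*\le\sum_{r_1+\dots+r_m=r}\frac{r!}{\prod_lr_l!}\prod_l\lambda^{r_l}r_l!=\binom{r+m-1}r\lambda^rr!\le2^m(2\lambda)^rr!.$$
The decoupled risk integrates a $[0,1]$-valued function against $\Pi_w$ and averages over types. By Fubini's theorem, it is Lipschitz and its distributional derivatives obey the same bounds. It is therefore smooth and belongs to $\mathcal A_{2\lambda,2^m}$. ∎

### A.9 Proof of Theorem 5

Rescale so that $\kappa=1$ and $R=\sqrt\rho$.

**Step 1: functions realized by one query.** Suppose $F(w)=\int e^{iv^\top w}\,d\nu(v)$ is real-valued, where $\nu$ is a complex measure. Define the cost of this representation as
$$\mathrm{cost}(F)=\int e^{\|v\|^2/2}\,d|\nu|(v).$$
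Clearly $|F|\le\mathrm{cost}(F)$. If the cost is at most one, then $\mathcal D(w)=\mathrm{Bern}((1-F(w))/2)$ can be generated by one query of norm at most one, as follows.

Write $d\nu=e^{i\varphi(v)}d|\nu|$. With probability $1-\mathrm{cost}(F)$, output a fair coin. Otherwise, draw $v$ from the normalized measure $e^{\|v\|^2/2}|\nu|$ and query $v/\|v\|$, or $0$ if $v=0$. Given the answer $o$, output $1$ with probability $\frac12(1-\cos(\|v\|o+\varphi(v)))$. The output has the required law because
$$\mathbb E\big[\cos(\|v\|o+\varphi(v))\mid v\big]=e^{-\|v\|^2/2}\cos(v^\top w+\varphi(v)).$$

**Step 2: the construction.** Put $N=L/100$ and
$$j=\big\lfloor\max\{\rho^{1/3}N^{2/3},\sqrt{\rho N}\}\big\rfloor,\quad r=\lceil(N/\rho)^{1/3}\rceil,\quad a=\frac\pi{2\sqrt{\rho r}},\quad b=\frac{22j}{\rho r^2}.$$
For small $\epsilon$, we have $j\ge3$ and $j\ge c\Psi$. Checking the cases $N\le\rho$ and $N>\rho$ gives
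$$j\le\max\{\rho,N\},\qquad j^2\le\rho rN,\qquad(r-1)j\le N.\tag{6}$$
We may assume $d\ge176\max\{\rho,N\}$.

For $\tau\ge0$, write $e^{-\tau}=\cos\vartheta$ with $\vartheta\in[0,\pi/2)$, and define
$$\psi(\tau)=\frac{e^{-\tau}U_{r-1}(e^{-\tau})}r=e^{-\tau}\frac{\sin r\vartheta}{r\sin\vartheta}.$$
This function satisfies
$$|\psi|\le1,\qquad\psi(\tau)^2\le\frac1{r^2(e^{2\tau}-1)}\le\frac1{2r^2\tau},\qquad\psi(\tau)\ge\frac12\ \text{ for }\tau\le\frac1{4r^2}.\tag{7}$$
For the last inequality, $\cos\vartheta\le e^{-\vartheta^2/2}$ gives $\vartheta^2\le2\tau$, and so $\psi(\tau)\ge e^{-1/4}(1-r^2\vartheta^2/6)\ge1/2$.

For a unit vector $u$, let
$$g_u(w)=\Big[\sin(a\,u^\top w)\,\psi\big(b\|w\|^2/d\big)\Big]^j,\qquad P=g_u(Ru).$$
The sine factor hides $u$ from short deployments, and $\psi$ hides it from long ones.

**Step 3: height, visibility and cost.** We have $bR^2/d\le1/(4r^2)$ and $aR\le\pi/2$. By (7),
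$$P\ge(aR/4)^j.\tag{8}$$
We also have $P\ge e^{-2N}$. If $r=1$, then $P=e^{-22j^2/d}\ge e^{-N}$ by (6). If $r\ge2$, then $aR/4=\pi/(8\sqrt r)\ge e^{-r}$ and $rj\le2N$.

For $u$ uniform on the sphere,
$$\mathbb E(u^\top w)^{2j}\le(2j-1)!!\,\|w\|^{2j}/d^j\le(j\|w\|^2/d)^j.$$
Combining this with (7) and (8) gives, for every $w\in\mathbb R^d$,
$$\mathbb E_u\,g_u(w)^2\le\Big(\frac{a^2j}{2r^2b}\Big)^j=\Big(\frac{a^2R^2}{44}\Big)^j\le P^2e^{-j}.\tag{9}$$

Next we bound the cost. The factor $\sin^j(a\,u^\top w)$ has a Fourier measure of total variation at most one, supported on $\|v_1\|^2\le a^2j^2\le3N$.

The recurrence $U_{m+1}(x)=2xU_m(x)-U_{m-1}(x)$ shows that the absolute coefficients of $U_m$ sum to at most $3^m$. So the radial factor is a combination of the functions $e^{-lb\|w\|^2/d}$, $l\le rj$, with absolute coefficients summing to at most $3^{(r-1)j}\le3^N$.

Each of these is the characteristic function of $v_2\sim\mathcal N(0,(2lb/d)I)$. By (6), $lb\le22N\le d/8$, and hence
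$$\mathbb Ee^{\|v_2\|^2}=(1-4lb/d)^{-d/2}\le e^{4lb}\le e^{88N}.$$
Products of functions correspond to convolutions of measures, and $\|v_1+v_2\|^2/2\le\|v_1\|^2+\|v_2\|^2$. Thus $\mathrm{cost}(g_u)\le3^Ne^{91N}\le e^{93N}$.

Set $F_u=16\epsilon g_u/P$. We have shown that
$$\mathrm{cost}(F_u)\le16e^{-5N}\le\tfrac12,\qquad F_u(Ru)=16\epsilon,\qquad\sup_w\mathbb E_uF_u(w)^2\le256\epsilon^2e^{-j}.\tag{10}$$

**Step 4: reduction to testing.** Draw $u$ uniformly. Let $\mathbb P$ be the joint law of $u$, the algorithm's transcript and its output $\hat\theta$ under the map $\mathrm{Bern}((1-F_u(w))/2)$. Let $\mathbb Q$ be the corresponding law when all observations are fair coins. Under $\mathbb Q$, the transcript and output are independent of $u$.

Let $E=\{F_u(\hat\theta)\ge8\epsilon\}$. Outside $E$, the excess risk exceeds $4\epsilon$. Markov's inequality gives $\mathbb P(E)\ge3/4$.

For $|F|\le1/2$, the KL divergence between $\mathrm{Bern}(1/2)$ and $\mathrm{Bern}((1-F)/2)$ is at most $F^2$ in either direction. By the chain rule,
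$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\sum_i\mathbb E_{\mathbb Q}F_u(w_i)^2,\qquad\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_i\mathbb E_{\mathbb P}F_u(w_i)^2.\tag{11}$$

We record one more implication. If $E$ forces $|u^\top\hat\theta|\ge R/8$, then the spherical cap bound gives $\mathbb Q(E)\le2e^{-d/128}$. Data processing then yields
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\ge\mathbb P(E)\log\frac1{\mathbb Q(E)}-\log2\ge cd.\tag{12}$$

**Proof of (a).** By independence and (10), $\mathbb Q(E)\le4e^{-j}\le1/4$. Pinsker's inequality and (11) give
$$\tfrac12\le\mathrm{KL}(\mathbb Q\|\mathbb P)\le256n\epsilon^2e^{-j}.$$
Thus $n\ge e^j/(512\epsilon^2)$.

For the term $d/\epsilon^2$, repeat Step 4 with $F_u(w)=16\epsilon\sin(\pi u^\top w/(2R))$. Its cost is at most $16\epsilon e^{\pi^2/8}\le1/2$. The event $E$ now forces $u^\top\hat\theta\ge R/3$. Since $|F_u|\le16\epsilon$, inequalities (11) and (12) give $256n\epsilon^2\ge cd$.

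**Proof of (b).** Return to the family in (10). On $E$, inequalities (7) and (8) imply
$$(a|u^\top\hat\theta|)^j\ge P/2\ge(aR/8)^j,$$
so (12) applies. Nonadaptive deployments are independent of $u$ under $\mathbb P$ as well. Hence (10) and (11) give $256n\epsilon^2e^{-j}\ge cd$.

**Proof of (c).** Now take $j=\lfloor L/(2\log L)\rfloor$ and $g_u(w)=\sin^j(u^\top w/(Rj))$. Its frequencies have norm at most $1/R\le1$, so its cost is at most $2$. Also $P=g_u(Ru)\ge(2j)^{-j}\ge\sqrt\epsilon$. Thus $F_u=16\epsilon g_u/P$ has cost at most $1/2$.

For $\|w\|\le Rd^{1/4}$,
$$\mathbb E_u\,g_u(w)^2\le(j\sqrt d)^{-j}\le P^2(4j/\sqrt d)^j\le P^2d^{-j/4},$$
where we used $4j\le L\le d^{1/4}$. This bound applies to every deployment and to the output. The first argument in (a), with $d^{-j/4}$ in place of $e^{-j}$, gives $n\ge d^{j/4}/(512\epsilon^2)$. ∎

### A.10 Proof of Corollary 1

Let $N=L/100$ and $\kappa=\lambda^2N$, so that $\rho=\Lambda^2N\ge1$. Use the family (10) and undo the rescaling. Its Fourier measures satisfy $\int e^{\|v\|^2/(2\kappa)}d|\nu|\le16e^{-5N}$.

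Since $\|v\|/\lambda\le\|v\|^2/(2\kappa)+N/2$, for every $l\ge1$ we have
$$\|\nabla^lF_u\|_*\le\int\|v\|^l\,d|\nu|\le\lambda^ll!\int e^{\|v\|/\lambda}\,d|\nu|\le\lambda^ll!.$$
The hard instances therefore belong to $\mathcal A_{\lambda,1}$. The proof of Theorem 5(a) gives $n\ge e^j/(512\epsilon^2)$ with $j=\lfloor N\max\{\Lambda^{2/3},\Lambda\}\rfloor$, which is the claimed bound. ∎
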